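\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\lastt}{\operatorname{last}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\tk}[1]{\texttt{#1}}
\newcommand{\rul}[2]{\tk{#1}\ensuremath{\,\cdot\,}\tk{#2}}
\newcommand{\eps}{\varepsilon}

\title{Linear-Time Exact Incremental BPE\\ and a Tight Worst-Case Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exact incremental tokenizer reports, after every appended symbol, the last token in the byte-pair encoding (BPE) of the text read so far.  Verma and Ying do this in $O(\log t)$ time per symbol when tokens have length at most $t$, and they ask whether $o(\log t)$ is possible.  We show that $n$ symbols can be processed in $O(n)$ total time, over any alphabet, after polynomial preprocessing of the dictionary.  The constant does not depend on the dictionary.  We also prove that in general this amortized bound cannot be made a worst-case bound.  Merge rules can chase pointers, and so every algorithm with $w$-bit memory cells needs $\Omega(\log t/\log w)$ probes for some symbol, however large its tables are.  The lower bound is unconditional, and it is tight for $w\ge\log^2t$.  It uses a large alphabet, with symbols of $O(\log^2t)$ bits; for a fixed alphabet the worst case remains open.
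\end{abstract}

\section{Introduction}

A BPE tokenizer starts from single symbols and joins neighbors by applying a ranked list of merge rules.  One appended symbol can change many earlier tokens.  Still, the tokens before the last one always form the tokenization of a shorter prefix~\citep{berglund2023}.  An \emph{exact incremental} tokenizer therefore needs to compute only the last token after each symbol, and these answers describe the tokenizations of all prefixes.

\citet{jiang2026} find the last token by a centroid search among the tokens that end the text.  Their search takes $O(\log^2t)$ time, where $t$ bounds the token length.  \citet{verma2026} reduce this to $O(\log t)$ by weighting its branches, and leave open whether $o(\log t)$ can be reached.  The obstacle to a simple table lookup is that the answer is not a function of the recent text.  Even with the single rule $(\tk a,\tk a)$, it depends on a parity that may have been set arbitrarily far to the left.  Both algorithms recover such information by reading up to $\Theta(\log t)$ earlier answers.

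We search for a different object, the token that covers one fixed earlier letter.  Once its right end is known, the last token follows by table lookup.  We order the possible covering tokens by the times at which they grew.  In this order, comparing the true one with a candidate requires no earlier answers at all.  Comparisons can therefore be tabulated, both for many candidates at once and for many future positions at once.  Our contributions are:
\begin{itemize}
\item a deterministic algorithm that processes $n$ symbols in $O(n)$ total time, which is optimal, and keeps the $O(\log t)$ bound for every single symbol (Section~\ref{sec:method});
\item valid BPE dictionaries, over large alphabets, on which \emph{every} algorithm with $w$-bit cells makes $\Omega(\log t/\log w)$ probes in some update, and on which this bound becomes amortized if appends can be undone (Section~\ref{sec:lower});
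\item a matching upper bound for $w\ge\log^2t$, so that for such words of polylogarithmic size the worst-case cost over general alphabets is $\Theta(\log t/\log\log t)$ (Section~\ref{sec:lower}).
\end{itemize}

\paragraph{Related work.}
The lower bound of \citet{verma2026} concerns one particular search, while ours concerns the problem.  Streaming tokenizers emit the tokens of the final text rather than the last token of each prefix~\citep{mamouras2026,dalirrooyfard2026,nidhogg2026}.  In that setting \citet{dalirrooyfard2026} prove space lower bounds, and NP-hardness of zero delay in the presence of a pre-tokenizer.  Cell-probe time bounds are known for other online string problems, such as Hamming distance~\citep{clifford2014}.  Those bounds are amortized, and Theorem~\ref{thm:linear} rules out a bound of that kind here.

\section{Background: exact incremental BPE}
\label{sec:background}

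\paragraph{BPE and the last token.}
A dictionary consists of an alphabet and rules $(x,y)\to xy$, numbered by rank.  Its tokens are the letters and the outputs of the rules.  Each rule in turn makes one pass from left to right and merges the non-overlapping occurrences of its pair.  As in the two earlier papers, dictionaries are \emph{normalized}: operands are letters or outputs of earlier rules, different rules have different outputs, and the spelling of a token is tokenized as that token.  We write $t\ge2$ for a bound on the token length and $N\ge t$ for the total length of all tokens.  An \emph{update} appends a symbol to the text $s$ and must return $\lastt(s)$, the last token of its tokenization, before the next symbol arrives.  Logarithms are binary, and $[b]=\{0,\dots,b-1\}$.

\paragraph{Runs.}
Letters are indexed from $0$, and $s[a:n]$ consists of the letters $a,\dots,n-1$.  \emph{Boundary} $c$ lies just before letter $c$.  The \emph{run on $[a,n)$} starts with the boundaries $a,\dots,n$ alive and goes through the \emph{events} $(r,c)$, where $r$ is a rank and $a<c<n$, in lexicographic order.  Event $(r,c)$ deletes $c$ if $c$ is alive and the tokens on its two sides are the operands of rule $r$.  A merged token is longer than both operands, so it is not used again in the same pass.  Hence the run is exactly BPE on $s[a:n]$, also for rules $(x,x)$.  We use three facts.
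\begin{itemize}
\item[\textbf{F1}] \textbf{Cutting.}  As long as $c$ is alive, the run on $[a,n)$ coincides with the run on $[a,c)$ to the left of $c$ and with the run on $[c,n)$ to its right.  Indeed, an event at another boundary reads only tokens on its own side of $c$.
\item[\textbf{F2}] \textbf{Restarting.}  If $c<n$ survives the run on $[0,n)$, then the tokens before $c$ are the tokenization of $s[0:c]$, and $\lastt(s[0:n])=\lastt(s[c:n])$.  This follows from F1 and is the consistency property of \citet{berglund2023}.
\item[\textbf{F3}] \textbf{Centroid search.}  Given the last tokens of all shorter prefixes and the state of an Aho--Corasick automaton, which is maintained in $O(1)$ time per symbol, the new last token can be found in $O(\log t)$ time with tables of polynomial size~\citep[Thm.~1]{verma2026}.  We need this only for the last sentence of Theorem~\ref{thm:linear}.
\end{itemize}

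\paragraph{Models.}
Our algorithms run on a word RAM whose words can hold a text position and a table address.  The lower bound is in the cell-probe model~\citep{yao1981}.  Cells and addresses have $w$ bits, everything that an update passes to later updates is stored in cells, and only reads and writes of cells, called \emph{probes}, are counted.  The algorithm and its initial memory may depend on the dictionary in any way.

\section{Linear-time search over anchors}
\label{sec:method}

\paragraph{Traces.}
Fix a letter $z$.  For $a\le z<n$, the \emph{trace} $\tr_z(a,n)$ lists in order the events that enlarge the token containing $z$ in the run on $[a,n)$.  It ends with a symbol $\infty$ that exceeds every event, and traces are compared lexicographically.

A \emph{span} of $z$ is a pair $(i,j)$ with $i\le z<j$ such that $s[i:j]$ is a token.  We order spans by their traces $\tr_z(i,j)$.  This order is total, because the last event of the trace determines the span, and a trace without events belongs to $(z,z+1)$.  For $n>z$, the \emph{cover} $\cov_z(n)$ is the span of the token containing $z$ in the tokenization of $s[0:n]$.  By F1 its trace is $\tr_z(0,n)$.  Call a span $(i,j)$ an \emph{anchor} of $z$ if $s[i:j]=\lastt(s[0:j])$.  Every cover is an anchor by F2.

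Which spans are anchors depends on the whole text to the left.  But to compare a cover with a known anchor, we may pretend that the text begins where the anchor begins.

\begin{lemma}[Local comparison]
\label{lem:compare}
Let $(i,j)$ be an anchor of $z$, and let $n>z$.  Then $\cov_z(n)$ is smaller than, equal to or larger than $(i,j)$ according as $\tr_z(i,n)$ is smaller than, equal to or larger than $\tr_z(i,j)$.
\end{lemma}
\begin{proof}
Let $R$, $R'$ and $A$ be the runs on $[0,n)$, $[i,n)$ and $[0,j)$.  Boundary $i$ survives $A$, so the trace of $A$ is $\tr_z(i,j)$.  If the three traces are equal, we are done.  Otherwise let $e$ be the earliest event that lies in some but not all of them.  Just before $e$, the token containing $z$ has the same span $(i',j')$ in all three runs, and $i\le i'<j'$.

At that moment $j'$ is alive in $R$ and in $A$, so these runs agree to the left of $j'$ (F1).  Thus $i$ is alive in $R$ and has the same neighboring tokens as in $A$.  Since $e$ does not delete $i$ in $A$, it does not delete $i$ in $R$.  By F1 again, $R$ and $R'$ agree to the right of $i$ up to and including $e$.

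So $e$ lies either in the traces of $R$ and $R'$ only, or in the trace of $A$ only.  In the first case the traces of $R$ and $R'$ are both smaller than that of $A$.  In the second case both are larger.
\end{proof}

\paragraph{Phrases.}
A \emph{factor} is a substring of a token.  The factors form a trie with $M\le Nt+1$ nodes.  We cut the text greedily into \emph{phrases}: $z_0=0$, and $f_k=s[z_k:z_{k+1}]$ is the longest factor that starts at $z_k$.  This takes $O(1)$ time per symbol, since we walk down the trie and start a new phrase whenever an edge is missing.

\begin{lemma}[Short reach]
\label{lem:reach}
For $k\ge1$, every span $(i,j)$ of $z_k$ has $z_{k-1}<i$ and $j\le z_{k+1}$.
\end{lemma}
\begin{proof}
Otherwise the token $s[i:j]$ would contain $f_{k-1}$ or $f_k$ together with the following letter, and that phrase would not be longest.
\end{proof}

\paragraph{Tables.}
The \emph{context} of a position $n$ with $z_k<n\le z_{k+1}$ is the tuple of trie nodes $(f_{k-3},f_{k-2},f_{k-1},s[z_k:n])$, where missing phrases are empty.  It spells the text from $z_{k-3}$ to $n$, which has at most $4t$ letters.  Inside a table, positions are counted from the start of the context.  Any polynomial-time function of the context and $O(\log N)$ further bits can be tabulated in time and space $N^{O(1)}$.  One such function is $\lastt(s[c:n])$ for a position $c$ in the context.  This answers all updates with $k<3$.  For $k\ge3$, by F2, it remains to find one boundary $c$ with $z_{k-3}\le c<n$ that survives the run on $[0,n)$.

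\paragraph{Buckets.}
Fix $k\ge3$ and put
\[
 z'=z_{k-2},\quad z=z_{k-1},\quad W=\{z'+1,\dots,z_k\},\quad L=z_k-z_{k-3},\quad B=\lceil\log M\rceil+1.
\]
The outer letter $z'$ will narrow the search to fewer than $B$ positions, and the inner letter $z$ will finish it.  For $c>z'$ let $\key(c)=\cov_{z'}(c)$.  By F2,
\begin{equation}
\label{eq:key}
 \key(c)=\key(n)\quad\text{whenever $c>z'$ survives the run on $[0,n)$.}
\end{equation}
Sort $W$ by key.  The distinct keys of its $B$-th, $2B$-th, \dots\ elements are the \emph{splitters}, and there are $h\le L/B$ of them.  They divide the ordered spans of $z'$ into $2h+1$ \emph{buckets}: the splitters themselves, and the \emph{gaps} before, between and after them.  For a gap $G$, the set $P_G=\{c\in W:\key(c)\in G\}$ has fewer than $B$ elements.

A bucket is described by its type and at most two splitters, which takes $O(\log t)$ bits.  Splitters are anchors, and they start inside the context by Lemma~\ref{lem:reach}.  Lemma~\ref{lem:compare} thus gives the property on which the algorithm rests:
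\begin{itemize}
\item[$(*)$] Whether $\key(c)$ lies in a bucket is determined, in polynomial time, by the description of the bucket, the position $c$ and the text $s[z_{k-3}:\max(c,z_k)]$.
\end{itemize}

\begin{lemma}[Search in a bucket]
\label{lem:bucket}
With $O(L)$ work at the start of phrase $k$, we can compute the splitters and afterwards answer any update $n$ of this phrase in $O(1)$ time, given the bucket of $\key(n)$.
\end{lemma}
\begin{proof}
\emph{Setup.}  Go through $W$ from left to right.  If the stored last token of $s[0:c]$ starts at $i\le z'$, then $\key(c)=(i,c)$.  Otherwise $\key(c)=\key(i)$ by~\eqref{eq:key}.  All spans of $z'$ and of $z$ lie within the three completed phrases (Lemma~\ref{lem:reach}).  The rank of a span in its order is therefore tabulated, and it is at most $L^2$.  Radix sort now orders $W$ by key in $O(L)$ time.  Two scans give the splitters, the bucket of each $c\in W$, and the index of $c$ within $P_G$, counted from the left, if that bucket is a gap $G$.

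The anchors of $z$ can also be read off the stored last tokens and radix sorted.  Such an anchor $(i,j)$ has $i,j\in W$ by Lemma~\ref{lem:reach}, and $\key(i)=\key(j)$ by~\eqref{eq:key}.  If this key lies in a gap $G$, append the anchor to a list $A_G$.  Its \emph{name} is the pair of indices of $i$ and $j$ in $P_G$, which takes only $O(\log B)$ bits.  Each $A_G$ is sorted, and it has fewer than $B$ entries because $j$ determines the anchor.  Cut it into groups of at most $\lceil\sqrt B\rceil$ consecutive names, all full except the last.  Pack each group into one number, and pack the first names of all groups into one more.  Each packed number has $O(\sqrt B\log B)=O(\log N)$ bits.  The total work is $O(L)$.

\emph{Update.}  If the bucket is a splitter $(i,j)$, then $j$ survives the run on $[0,n)$, and we look up $\lastt(s[j:n])$.  Otherwise it is a gap $G$.  Let $(i,j)=\cov_z(n)$.  Boundary $j$ survives, so $\key(j)=\key(n)\in G$, and $(i,j)$ is in $A_G$.  By $(*)$, the context and the description of $G$ determine $P_G$, and so they determine the span behind every name.  By Lemma~\ref{lem:compare}, they also determine how $\cov_z(n)$ compares with each named anchor.  A table indexed by the context, $G$ and a packed number thus locates $\cov_z(n)$ among the packed anchors.  One lookup finds its group, a second finds $(i,j)$, and a third returns $\lastt(s[j:n])$.
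\end{proof}

\paragraph{Prediction.}
A search among the splitters for every $n$ would again take logarithmic time.  Instead we guess how the phrase continues and find the buckets of many positions together.  At each inner node of the trie, call the edge to one largest child subtree \emph{heavy} and the other edges \emph{light}.  A light edge at least halves the size of the subtree, so a phrase uses at most $\log M$ light edges.

Let $m=\lceil L/B\rceil$.  To \emph{predict} at position $n$, continue the text along heavy edges from the node $s[z_k:n]$, for $m-1$ letters or until a leaf is reached.  This gives at most $m$ positions $n,n+1,\dots$ of a continued text.  The continuation is a function of the context, and the splitters are anchors in the continued text too.  By $(*)$, a table indexed by the context and a bucket can list those positions whose key lies in that bucket.  The $2h+1$ lists partition the positions.  Reading them gives the bucket of every predicted position in $O(h+m)=O(m)$ time.

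\begin{theorem}[Linear total time]
\label{thm:linear}
Every normalized dictionary can be preprocessed deterministically in time $N^{O(1)}$ so that, for every text and every $n$, the first $n$ updates take $O(n)$ time in total.  The constant is independent of the dictionary and its alphabet.  In addition, every single update can be made to take $O(\log t)$ time.
\end{theorem}
\begin{proof}
At the first symbol of a phrase $k\ge3$, run the setup of Lemma~\ref{lem:bucket} and predict.  Predict again whenever the text takes a light edge or passes the last predicted position.  In all other updates the text agrees with the continued text, so the bucket is already known.  Lemma~\ref{lem:bucket} then gives the answer in $O(1)$ time.

Suppose that $\ell$ symbols of the phrase have been read.  A continuation that stops at a leaf cannot be passed within the phrase.  So each prediction but the first follows a light edge or the use of $m$ predicted positions, and there are at most $B+\ell/m$ predictions.  If $L\ge B$, then $mB\le2L$, and they cost $O(L+\ell)$.  If $L<B$, then $m=1$, and the at most $\ell$ predictions cost $O(\ell)$.  The phrase therefore costs $O(L+\ell)$.  Here $L$ is the length of the three preceding phrases, so the values of $L$ add up to at most $3n$, and the total time is $O(n)$.

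For the last claim, let this algorithm read its input from a queue, and give it at most $\lceil\log t\rceil$ machine steps per update.  If it has not answered the newest symbol by then, answer with F3.  Each use of F3 costs at most a constant times the steps just taken, so the total remains $O(n)$.
\end{proof}

\paragraph{What is new.}
The tools are classical: covering a text by substrings of a static pattern~\citep{amir2007}, heavy paths~\citep{sleator1983}, tables for small subproblems~\citep{gabow1985} and packed search nodes~\citep{fredman1993}.  Lemma~\ref{lem:compare} is what lets them apply to BPE.  It separates the two things that the last token depends on.  The distant past decides only which spans are anchors, and the recent text decides every comparison with them.  The second ingredient is the use of two letters, since a bucket for the outer one gives short names to the anchors of the inner one.

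\section{A lower bound for every algorithm}
\label{sec:lower}

\begin{theorem}[No real-time algorithm]
\label{thm:lower}
There is a constant $\gamma>0$ with the following property.  For all integers $t$ and $w$ with $2\le\log t\le w\le t^\gamma$, there is a normalized dictionary, with tokens of length at most $t$ and $\log N=O(\log^2t/\log w)$, on which every algorithm with $w$-bit cells makes $\Omega(\log t/\log w)$ probes in some update.  This also holds for randomized algorithms that answer each update correctly with probability at least $1/2$.  If the latest append can be undone, deterministic algorithms need $\Omega(\log t/\log w)$ amortized probes per operation.
\end{theorem}

We first show that merge rules can evaluate any decision tree over the letters of the text.  We then choose a tree that alternates between the new symbol and the old text.

\paragraph{Shape.}
Let $t=2^D$, $b\ge1$ and $n=bt+1$.  Position $p\in[n]$ has its own alphabet $\Sigma_p$.  These alphabets are disjoint, and $|\Sigma_p|=1$ unless $t$ divides $p$.  A text $s=a_0\cdots a_{n-1}$ is \emph{admissible} if $a_p\in\Sigma_p$ for all $p$.  A \emph{letter tree} has a node $(\ell,o)$ for every level $\ell\in[D]$ and offset $o\in[2^\ell]$.  Each node has a position $\pi$, its \emph{owner}, and a test $\phi\colon\Sigma_\pi\to\{0,1\}$.  An admissible text follows the path
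\[
 o_0=0,\qquad o_{\ell+1}=o_\ell+2^\ell\phi(a_\pi),\quad\text{where $\pi$ and $\phi$ belong to the node $(\ell,o_\ell)$.}
\]

\paragraph{Dictionary.}
The rules come level by level, and node by node within a level.  Node $(\ell,o)$ goes through the boundaries $c\equiv o\pmod{2^\ell}$ with $0<c<n$, in order of increasing distance $|c-\pi-\frac12|$ from its owner.  For each $c$ it lists the distinct rules
\[
 \bigl(s[\max(0,c-2^\ell):c],\ s[c:\min(n,c+2^\ell)]\bigr)
\]
that arise from admissible texts $s$.  It omits a rule if its operands contain the owner's letter $a_\pi$ and $c\equiv o+2^\ell\phi(a_\pi)\pmod{2^{\ell+1}}$.  At the end we discard every rule that fires on no admissible text.

\begin{proposition}
\label{prop:tree}
For every letter tree this dictionary is normalized.  It has at most $Dn\max_p|\Sigma_p|$ rules, and its tokens have length at most $t$.  On an admissible text, a boundary $0<c<n$ survives exactly when $c\equiv o_D\pmod t$.  In particular, the length of the last token determines $o_D$.
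\end{proposition}

\paragraph{Why it works.}
Before level $\ell$ the text is cut into blocks of length $2^\ell$, and these can be paired in two ways.  The block with the owner chooses its partner first, which forces all other pairs.  The choice thus becomes visible along the entire text, as one more bit of the offset.  For example, the rules \rul{b}{1}, \rul{0}{d}, \rul{a}{b}, \rul{d}{e} give \tk{ab}\,$|$\,\tk{0d}\,$|$\,\tk{e} and \tk{a}\,$|$\,\tk{b1}\,$|$\,\tk{de}.  That one change can travel along such a chain of rules is known from \citet{berglund2023} and is studied further by \citet{nidhogg2026}.  Here the outcome of each chain selects the next one.  Appendix~\ref{app:tree} gives the proof.

\paragraph{Pointer chasing.}
Let $b$ be a power of two, $d\ge1$ and $t=b^{2d+1}$.  Fix functions $Y_0,\dots,Y_{Q-1}\colon[b]\to[b]$.  For $u\in[b]$, the letter at position $ut$ holds a value $X(u)\in[b]$.  The final letter, at position $bt$, holds an index $q\in[Q]$.  Define
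\[
 p_0=0,\qquad p_k=X(p_{k-1})\ \text{ for odd $k$},\qquad p_k=Y_q(p_{k-1})\ \text{ for even $k$}.
\]
Our letter tree writes the bits of $p_k$ in its $k$-th group of $\log b$ levels.  A node of this group knows $p_{k-1}$ from its offset.  Its owner is $p_{k-1}t$ if $k$ is odd and $bt$ if $k$ is even, and its test returns the next bit of $p_k$.  Then $o_D=\sum_{k=1}^{2d+1}p_kb^{k-1}$, so the last token reveals $p_{2d+1}$.

\begin{proposition}
\label{prop:probes}
For all $d\ge1$ and $w\ge2$, one can choose $b$ with $d\le b\le(wd)^{O(1)}$, a number $Q=t^{O(d)}$ and functions $Y_q$ such that the following holds.  Let $X$ and $q$ be uniform and independent.  Suppose that a randomized algorithm with $w$-bit cells writes at most $t^3$ cells before it receives $q$, and makes at most $d$ probes afterwards.  Then it finds $p_{2d+1}$ with probability less than $1/2$.
\end{proposition}

The final update knows $q$ and the memory knows $X$, so each probe is one exchange of messages between two players~\citep{miltersen1998}.  Pointer chasing needs many such exchanges~\citep{nisan1993}.  We need a version in which $q$ is short enough to be one symbol.  Appendix~\ref{app:probes} proves it with the alternating extraction argument of \citet{dziembowski2007}.

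\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given $t$ and $w$, let $d=\lfloor\gamma\log t/\log w\rfloor$, so that $1\le d\le w$.  Take the dictionary given by Propositions~\ref{prop:tree} and~\ref{prop:probes}, and write $t_0=b^{2d+1}$ for its length bound.  Since $t_0=w^{O(d)}$, we have $t_0\le t$ if $\gamma$ is small.  Moreover $N=t_0^{O(d)}$, so $\log N=O(\log^2t/\log w)$.  An algorithm with at most $d$ probes per update writes at most $dbt_0\le t_0^3$ cells before the final symbol.  By Proposition~\ref{prop:probes}, its last answer is correct with probability less than $1/2$.

For the amortized bound, append the first $n-1$ letters.  Then, $n$ times, append a fresh random final letter and undo it.  Suppose that a deterministic algorithm never makes more than $nd/2$ probes on these $3n-1$ operations.  Then it writes at most $nd/2\le t_0^3$ cells.  One of the $n$ final appends makes at most $d/2$ probes on average, and hence at most $d$ probes with probability at least $1/2$.  Stop this append after $d$ probes, and regard the earlier final letters as random coins.  This contradicts Proposition~\ref{prop:probes}.
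\end{proof}

\paragraph{Tightness.}
Lemma~\ref{lem:compare} also allows us to keep the anchors in a packed B-tree (Appendix~\ref{app:btree}).

\begin{proposition}
\label{prop:btree}
For every integer $\lambda\ge2$, with tables of size $N^{O(1)}t^{O(\lambda)}$ and words of $\Omega(\log N+\lambda\log t)$ bits, appends and undos take $O(1+\log t/\log\lambda)$ worst-case time.
\end{proposition}

Let $\log^2t\le w\le t^\gamma$, and consider dictionaries with $\log N=O(w)$, which include those of Theorem~\ref{thm:lower}.  Taking $\lambda=\lceil\sqrt w\rceil$ shows that with $\Theta(w)$-bit words the worst-case cost of an update is $\Theta(\log t/\log w)$.  The amortized cost is the same if undo is allowed, and it is $\Theta(1)$ if it is not.

\section{Conclusion}

Exact incremental BPE takes constant amortized time per symbol, for bytes and for every other alphabet.  Over general alphabets a single update needs $\Omega(\log t/\log w)$ time, so for words of polylogarithmic size the worst-case bound of Verma and Ying is within a factor $O(\log\log t)$ of optimal.

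Two questions remain.  First, our tables are indexed by four factors and are far too large for real vocabularies; we have not implemented the algorithm.  We do not know whether linear time is possible with tables of nearly linear size.  Second, the lower bound does not cover a fixed alphabet.  If $q$ were spelled out in bytes, the probes made while it is read could reveal it to the player who holds the memory, and our argument would fail.  Whether bytes can be processed in constant worst-case time is open.

\begin{thebibliography}{99}
\small
\bibitem[Amir et~al.(2007)]{amir2007}
A.~Amir, G.~M. Landau, M.~Lewenstein, and D.~Sokol.
Dynamic text and static pattern matching.
\emph{ACM Transactions on Algorithms}, 3(2), 2007.

\bibitem[Berglund and van~der Merwe(2023)]{berglund2023}
M.~Berglund and B.~van~der Merwe.
Formalizing BPE tokenization.
\emph{Electronic Proceedings in Theoretical Computer Science}, 388:16--27, 2023.

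\bibitem[Clifford et~al.(2014)]{clifford2014}
R.~Clifford, M.~Jalsenius, and B.~Sach.
Time bounds for streaming problems.
arXiv:1412.6935, 2014.

\bibitem[Dalirrooyfard and Ye(2026)]{dalirrooyfard2026}
M.~Dalirrooyfard and C.~Ye.
Online tokenization with optimal delay in linear time.
arXiv:2610.19139, 2026.

\bibitem[Dziembowski and Pietrzak(2007)]{dziembowski2007}
S.~Dziembowski and K.~Pietrzak.
Intrusion-resilient secret sharing.
In \emph{FOCS}, pages 227--237, 2007.

\bibitem[Fredman and Willard(1993)]{fredman1993}
M.~L. Fredman and D.~E. Willard.
Surpassing the information theoretic bound with fusion trees.
\emph{Journal of Computer and System Sciences}, 47(3):424--436, 1993.

\bibitem[Gabow and Tarjan(1985)]{gabow1985}
H.~N. Gabow and R.~E. Tarjan.
A linear-time algorithm for a special case of disjoint set union.
\emph{Journal of Computer and System Sciences}, 30(2):209--221, 1985.

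\bibitem[Jiang and Gong(2026)]{jiang2026}
S.~Jiang and R.~Gong.
Incremental BPE tokenization.
In \emph{ICML}, 2026. arXiv:2605.30813.

\bibitem[Mamouras et~al.(2026)]{mamouras2026}
K.~Mamouras, A.~W. Li, and Y.~Yang.
An efficient algorithm for streaming BPE tokenization.
\emph{Proceedings of the ACM on Programming Languages}, 10(PLDI):2085--2108, 2026.

\bibitem[Miltersen et~al.(1998)]{miltersen1998}
P.~B. Miltersen, N.~Nisan, S.~Safra, and A.~Wigderson.
On data structures and asymmetric communication complexity.
\emph{Journal of Computer and System Sciences}, 57(1):37--49, 1998.

\bibitem[Nidh\"ogg(2026)]{nidhogg2026}
N.~Nidh\"ogg.
The left ripple of byte-pair encoding: Certified lookbehind for every dictionary.
arXiv:2611.13061, 2026.

\bibitem[Nisan and Wigderson(1993)]{nisan1993}
N.~Nisan and A.~Wigderson.
Rounds in communication complexity revisited.
\emph{SIAM Journal on Computing}, 22(1):211--219, 1993.

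\bibitem[Sleator and Tarjan(1983)]{sleator1983}
D.~D. Sleator and R.~E. Tarjan.
A data structure for dynamic trees.
\emph{Journal of Computer and System Sciences}, 26(3):362--391, 1983.

\bibitem[Verma and Ying(2026)]{verma2026}
H.~Verma and R.~Ying.
Component-weighted centroid search for exact incremental BPE.
arXiv:2609.40016, 2026.

\bibitem[Yao(1981)]{yao1981}
A.~C.-C. Yao.
Should tables be sorted?
\emph{Journal of the ACM}, 28(3):615--628, 1981.
\end{thebibliography}

\appendix

\section{The constructed family}
\label{app:tree}

We prove Proposition~\ref{prop:tree}.  Discarding rules that never fire changes no run on an admissible text, so the first lemma may use the full list.  Note also that F1 holds for any list of rules, normalized or not.

\begin{lemma}[Levels]
\label{lem:levels}
On an admissible text, after the rules of levels $0,\dots,\ell-1$, a boundary $0<c<n$ is alive exactly when $c\equiv o_\ell\pmod{2^\ell}$.
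\end{lemma}
\begin{proof}
This holds for $\ell=0$.  Assume it for some $\ell<D$, and call the current tokens \emph{blocks}.  Since the alphabets are disjoint, a rule listed for $c$ can fire only at $c$.  The rules of a node $(\ell,o)$ with $o\ne o_\ell$ belong to deleted boundaries and do nothing.  Consider the node $(\ell,o_\ell)$, with owner $\pi$.  Among its rules for $c$, only the one that spells the two blocks next to $c$ can match the text.

Call a live inner boundary \emph{kept} if it is congruent to $o_{\ell+1}$ modulo $2^{\ell+1}$, and \emph{dropped} otherwise.  The two kinds alternate along the text.  We show, by induction along the node's order, that exactly the dropped boundaries are deleted.

If $c$ is dropped, its rule was not omitted.  Its two neighboring boundaries are kept or are ends of the text, so they are still alive.  Both blocks are therefore intact, and the rule fires.

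If $c$ is kept and one of its blocks contains the owner, its rule was omitted.  If $c$ is kept and neither block contains the owner, let $c'=c\pm2^\ell$ be its neighbor on the side of the owner.  Then $c<c'\le\pi$ or $\pi<c'<c$.  So $c'$ is an inner boundary, it is dropped, and it is strictly closer to the owner.  It has already been deleted.  The token on that side of $c$ is now longer than the block, and the rule for $c$ does not fire.
\end{proof}

For $\ell=D$ this describes the surviving boundaries.  As $n>t$, there is at least one.  The last token starts at one of them, so its length is congruent to $n-o_D$ modulo $t$.

\begin{lemma}[Size and normalization]
The dictionary is normalized and satisfies the size bounds of Proposition~\ref{prop:tree}.
\end{lemma}
\begin{proof}
A rule of level $\ell$ covers at most $2^{\ell+1}\le t$ consecutive positions, and at most one of them is a multiple of $t$.  Each of the fewer than $Dn$ pairs $(\ell,c)$ thus contributes at most $\max_p|\Sigma_p|$ rules.

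A rule $r$ that was not discarded fires on some admissible text and produces a token $v=s[i:j]$.  Its operands are present at that moment, so they are letters or outputs of earlier rules.  Boundaries $i$ and $j$ are alive, so by F1 the run on $v$ alone also becomes a single token, and does so in pass $r$.  Hence the spelling of $v$ is tokenized as $v$, and it determines $r$.  In particular no two rules have the same output.
\end{proof}

\section{The probe bound}
\label{app:probes}

We prove Proposition~\ref{prop:probes}.  Distance means total variation distance, and $U$ denotes an independent uniform element of $[b]$.

\paragraph{Parameters.}
Let $b$ be the least power of two with $b\ge C(wd)^5$, for a large constant $C$.  Recall that $t=b^{2d+1}$, and put
\[
 \eps=\frac1{16d},\qquad K=\frac b{\eps^2},\qquad \Delta_Y=8d\log t,\qquad \Delta_X=d(2w+1+\log b),\qquad Q=\frac{K2^{\Delta_Y}}{\eps}.
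\]
Then $Q=t^{O(d)}$ and $\ln Q=O(d^2\log b)$, while $\eps^2b=b/(256d^2)$.  For large $C$ we therefore have
\begin{equation}
\label{eq:params}
 \ln Q\le\eps^2b\qquad\text{and}\qquad\Delta_X+\log(1/\eps)\le\eps^2b.
\end{equation}

\paragraph{Mixing.}
Call a random function $F\colon[b]\to[b]$ \emph{mixing} if $(U,F(U))$ is within distance $\eps$ of the uniform distribution on $[b]^2$.  Equivalently, the distance of $F(u)$ from uniform is at most $\eps$ on average over $u$.  The next lemma contains two standard facts about extractors.

\begin{lemma}[Large sets mix]
\label{lem:mix}
(i)~If $X$ is uniform on a set that contains at least a fraction $\eps2^{-\Delta_X}$ of all functions $[b]\to[b]$, then $X$ is mixing.  (ii)~There are functions $Y_0,\dots,Y_{Q-1}$ such that $Y_q$ is mixing whenever $q$ is uniform on a set that contains at least a fraction $\eps2^{-\Delta_Y}$ of $[Q]$.
\end{lemma}
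\begin{proof}
(i)~By~\eqref{eq:params} the entropy of $X$ is at least $b\log b-\eps^2b$.  By subadditivity, $\log b-H(X(u))$ is at most $\eps^2$ on average over $u$.  Pinsker's inequality bounds the distance of $X(u)$ from uniform by the square root of this quantity, and the claim follows by concavity.

(ii)~The sets in question are those with at least $K$ elements.  The uniform distribution on such a set is a mixture of uniform distributions on sets of size exactly $K$, so it suffices to treat these.  Choose all values $Y_q(u)$ uniformly and independently.  Fix $A\subseteq[Q]$ of size $K$ and $E\subseteq[b]^2$.  By Hoeffding's inequality, the fraction of pairs $(q,u)\in A\times[b]$ with $(u,Y_q(u))\in E$ exceeds $|E|/b^2+\eps$ with probability at most $e^{-2\eps^2Kb}=e^{-2b^2}$.  There are at most $Q^K\le e^{b^2}$ sets $A$, by~\eqref{eq:params}, and there are $2^{b^2}$ sets $E$.  So with positive probability no such excess occurs.
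\end{proof}

We fix functions $Y_q$ as in (ii).

\paragraph{From probes to messages.}
One player holds $X$ and simulates the algorithm until $q$ arrives.  The other holds $q$ and simulates the final update.  Both know the initial memory, the coins of the algorithm, and a uniformly random hash function from addresses to $[t^7]$.

To read a cell, the $q$-player sends the hash of its address, which has $7\log t$ bits.  If exactly one written cell has this hash, the $X$-player returns its address and content, and otherwise he returns ``none''.  This takes $2w+1$ bits.  The $q$-player uses the returned content if the address is the one she wanted, and the initial content otherwise.  She keeps track of her own writes.  The simulation is exact unless two of the at most $t^3$ written cells have the same hash, which has probability at most $1/(2t)$.

Fix the coins and the hash function so as to maximize the probability of success, and pad the protocol to exactly $d$ reads.  We obtain a deterministic protocol with messages $\mu_1,\dots,\mu_{2d}$, in which the $q$-player sends the odd ones and gives the output.

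\begin{lemma}[One pointer per message]
\label{lem:rounds}
This protocol outputs $p_{2d+1}$ with probability at most $1/b+4d\eps$.
\end{lemma}
\begin{proof}
Let $Z_k=(\mu_1,p_1,\dots,\mu_k,p_k)$.  Every entry of $Z_{2d}$ is produced by one player, as a function of that player's input and the earlier entries.  Conditioned on any initial part of this list, $X$ and $q$ are therefore independent, and each is uniform on the set of inputs consistent with it.  The entries of the $q$-player have at most $d(7\log t+\log b)\le\Delta_Y$ bits in total, and those of the $X$-player have at most $\Delta_X$ bits.

Let $\delta_k$ be the distance between $(Z_{k-1},p_k)$ and $(Z_{k-1},U)$.  Since $p_1=X(0)$, we have $\delta_1=0$.  We claim that $\delta_{k+1}\le\delta_k+2\eps$ for $1\le k\le2d$.

Call the player who sends $\mu_k$ the \emph{sender}.  Let $F$ be the sender's function, $Y_q$ or $X$, and let $\Delta$ be the corresponding bound, $\Delta_Y$ or $\Delta_X$.  Then $p_{k+1}=F(p_k)$, while $p_k$ is produced by the other player.  Put $Z'=(Z_{k-1},\mu_k)$.  Given $Z_{k-1}$, the variables $\mu_k$ and $p_k$ are independent, so $(Z',p_k)$ is at distance $\delta_k$ from $(Z',U)$.

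Given $Z'=\zeta$, the sender's input is uniform on a set $A_\zeta$ and is independent of $p_k$.  Let $\eta(\zeta,u)\in[0,1]$ be the distance of $F(u)$ from uniform under this conditioning.  Then
\[
 \delta_{k+1}=\mathbb E\,\eta(Z',p_k)\le\delta_k+\mathbb E\,\eta(Z',U).
\]
For a fixed input of the other player, $Z'$ takes at most $2^\Delta$ values, and it takes each such value $\zeta$ exactly when the sender's input lies in $A_\zeta$.  So with probability at least $1-\eps$, the set $A_{Z'}$ contains at least a fraction $\eps2^{-\Delta}$ of the sender's inputs.  In that case $F$ is mixing by Lemma~\ref{lem:mix}.  Hence $\mathbb E\,\eta(Z',U)\le2\eps$, which proves the claim.

It follows that $\delta_{2d+1}\le4d\eps$.  Given $Z_{2d}$, the output depends only on $q$, and $p_{2d+1}=X(p_{2d})$ depends only on $X$.  The two are conditionally independent, so they agree with probability at most $1/b+\delta_{2d+1}$.
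\end{proof}

The algorithm therefore succeeds with probability at most $1/b+1/4+1/(2t)<1/2$, which proves Proposition~\ref{prop:probes}.

\section{The matching upper bound}
\label{app:btree}

We prove Proposition~\ref{prop:btree}, using the phrases and contexts of Section~\ref{sec:method}.  Updates in the first three phrases are again answered by one lookup.

\paragraph{Storing the anchors.}
For $k\ge2$, keep the anchors of $z_k$, in trace order, in a B-tree of minimum degree $\lambda$.  By Lemma~\ref{lem:reach} they all end within phrase $k$, so there are at most $t$ of them, and the tree has $O(1+\log t/\log\lambda)$ levels.  An anchor $(i,j)$ is named by $(z_k-i,j-z_k)$, and a child is named by its index in an array of $O(t)$ nodes.  A node thus has $O(\lambda\log t)$ bits and fits in $O(1)$ words.  Two such arrays are used in turn, one for each of the two latest phrases.

Whenever the answer to an update in phrase $k$ contains the letter $z_k$, insert its span.  This span and the stored ones lie inside the context.  A table indexed by the context, the new name and the names in a node therefore gives the place of the new span in that node.  Inserting into a node and splitting it take $O(1)$ shifts and masks, so an insertion costs $O(1)$ per level.

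\paragraph{Answering an update.}
Let $z_k<n\le z_{k+1}$ with $k\ge3$.  The tree of $z_{k-1}$ is complete, and it contains $\cov_{z_{k-1}}(n)$.  By Lemmas~\ref{lem:compare} and~\ref{lem:reach}, the context and the names in a node determine how this cover compares with every anchor in the node.  One lookup per level thus finds the cover $(i,j)$.  Since $j\le z_k<n$, the answer is the tabulated value $\lastt(s[j:n])$, by F2.  The tables have $N^{O(1)}t^{O(\lambda)}$ entries.

\paragraph{Undo.}
Each append records on a stack the addresses and old contents of the words that it overwrites.  Restoring them takes no more time, up to a constant factor, than the append itself.

\end{document}
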